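\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}

\title{Global Convergence of Deep Pyramidal Networks\\ Without a Wide Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing proofs that gradient descent fits unstructured labels with a deep network, starting from a standard initialization, need a layer whose width is polynomial in the number $N$ of samples. We show that widths polylogarithmic in $N$ suffice when the inputs are Gaussian in $\R^d$ and $N/d$ is an arbitrarily large constant. The network then has $N\,\mathrm{polylog}\,N$ parameters, which is optimal up to the logarithmic factor. The result covers every fixed depth and smooth centered activations. The weights follow LeCun's initialization, and all layers are trained by full-batch gradient descent with one constant step size. The loss tends to zero geometrically if the label variance exceeds a constant, and for every positive label variance if the initial output is subtracted. The upper layers may move by more than their initial operator norms. We control them by proving that the trained weights are a Lipschitz function of the Gaussian data and initialization.
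\end{abstract}

\section{Introduction}

Deep networks whose layers are far narrower than the sample size fit even random labels \cite{Zhang}. Convergence theory has not reached such widths. The analyses built on the neural tangent kernel (NTK) \cite{Jacot} first required every hidden layer to have width polynomial in $N$ \cite{ALS,Du}. Nguyen and Mondelli \cite{NM} proved that one wide layer is enough if the remaining layers form a pyramid. Under LeCun's initialization their wide layer has order $N^2$ neurons, and they asked whether a pyramidal network can be trained with a narrower first layer.

Counting parameters suggests that it can be much narrower. A first layer of width $n_1$ has $dn_1$ weights. For many image datasets $N/d$ is moderate (about $16$ for CIFAR-10), and the count then asks only for a bounded $n_1$.

The usual proofs cannot reach this regime. They show that the NTK is nonsingular on a ball containing the trajectory. Under LeCun's initialization the output weights have norm about one. Setting them to zero gives a point whose NTK has rank at most the width of the last hidden layer. When no layer is wide, the trajectory may have to travel much farther than that. One must therefore explain why gradient descent avoids degenerate points that are within its reach.

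\textbf{Main contributions.} We do this for Gaussian inputs with $N/d\le\alpha$, where $\alpha$ is any constant. Theorem \ref{thm:main} shows that a pyramidal network of any fixed depth and polylogarithmic widths reaches loss $\varepsilon$ in $O(\log(1/\varepsilon))$ steps, and that its parameters converge to a global minimizer. The labels may be random, or they may come from a noisy Lipschitz teacher. The theorem follows from a general statement (Theorem \ref{thm:general}): gradient descent makes geometric progress for as long as the network output is not nearly constant on the training set. Sections \ref{sec:lecun} and \ref{sec:centered} rule out a nearly constant output in two cases, namely when the label variance exceeds a constant and when the initial output is subtracted. We do not settle the remaining case of small labels without this subtraction.

\textbf{Comparison with related work.} Table \ref{tab} lists guarantees for the square loss. Several of them allow more general data than ours, or $N$ much larger than $d$.

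The closest result on deep networks is due to Bombari, Amani and Mondelli \cite{BAM}. They bound the NTK at initialization with $\widetilde\Omega(\sqrt N)$ neurons. Their convergence theorem duplicates the last hidden layer and enlarges the output weights by a factor that grows with $N$. Chatterjee \cite{Chatterjee} allows narrow layers, but needs linearly independent inputs and a special initialization. Dana, Pillaud-Vivien and Bach \cite{Dana} obtain logarithmic width for two layers when $d\gtrsim N^2$. Tsipory et al.\ \cite{Tsipory} treat Langevin dynamics from a standard initialization, at width $\widetilde\Omega(N^2)$ and down to a positive loss floor.

For classification, polylogarithmic width suffices under a margin assumption \cite{JT,CCZG}, which random labels violate. Daniely \cite{Daniely} fits most of the samples with a nearly minimal two-layer network. Asymptotic descriptions of training for $N\asymp d$ \cite{CCM,HI} concern bounded time horizons. To our knowledge, no earlier zero-loss guarantee for deep networks combines full-batch gradient descent on all layers, LeCun's initialization and $\widetilde O(N)$ parameters.

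\begin{table}[t]
\centering\small
\caption{Convergence to zero square loss under gradient descent or gradient flow.}\label{tab}
\begin{tabular}{lllll}
\toprule
 & Deep? & Inputs & Initialization & Largest hidden width\\
\midrule
\cite{Razborov} & No & random & standard & $\widetilde\Omega(N)$ or more\\
\cite{Dana} & No & random, $d\gtrsim N^2$ & dominant output weights & $\Omega(\log N)$\\
\cite{Chatterjee} & Yes & linearly independent & special & any\\
\cite{BAM} & Yes & random & duplicated and rescaled & $\widetilde\Omega(\sqrt N)$\\
\cite{NM} & Yes & general & special & $N$\\
\cite{NM} & Yes & nondegenerate kernel & LeCun & $\Omega(N^2)$\\
\textbf{This paper} & \textbf{Yes} & \textbf{Gaussian, $N\asymp d$} & \textbf{LeCun} & $\mathbf{polylog}\,N$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Proof techniques.} Two arguments are run together, by induction over the iterations.

The first is a gradient inequality. If no neuron carries much of the backward signal, then this signal has nearly the same norm on all samples, and that norm controls the smallest eigenvalue of the NTK. The Gaussian Poincar\'e inequality bounds the norm from below by the standard deviation $\sd(f)$ of the output. For the loss $\Phi$ this gives
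\[
(1+\|\theta-\theta_0\|)\,\|\nabla\Phi(\theta)\|\ \gtrsim\ \sd(f)\sqrt{\Phi(\theta)},
\]
with a constant that does not depend on the distance travelled. This replaces the lower bounds on the singular values of the weights used in \cite{NM}, and it bounds the length of the trajectory.

The second argument shows that no neuron and no sample becomes exceptional. On the event that training has gone well so far, the next iterate is a Lipschitz function of all the Gaussian variables. Permutation symmetry controls a typical neuron or sample, and Gaussian concentration then controls all of them.

Several ingredients have precedents. Gradient inequalities weighted by the norm are known as Malgrange's condition \cite{KOS}. Staying below the loss of degenerate predictors is the deficiency margin of \cite{ACGH}. Proving that iterates stay incoherent through their weak dependence on each sample is the theme of \cite{MWCC}, and matrix concentration over neurons is standard for the NTK \cite{OS}.

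\section{Problem Setup}

Fix a depth $L\ge2$. The parameters are $\theta=(W_l)_{l=1}^L$, with $W_l\in\R^{n_l\times n_{l-1}}$, $n_0=d$ and $n_L=1$. On input $h_0=x$, the network computes
\begin{equation}\label{eq:net}
g_l=W_lh_{l-1}\quad(l\le L),\qquad h_l=\sigma(g_l)-a_l\quad(l<L),\qquad f(x;\theta)=g_L .
\end{equation}
The fixed numbers $a_l$ center the activations at initialization, as recommended in \cite{LeCun}. With $G\sim\mathcal N(0,1)$ and $q_1=1$, they are given by $a_l=\E\sigma(\sqrt{q_l}G)$ and $q_{l+1}=\Var\sigma(\sqrt{q_l}G)$. For an odd activation such as $\tanh$, every $a_l$ is zero. In LeCun's initialization $\theta_0$, the entries of $W_l^0$ are independent $\mathcal N(0,1/n_{l-1})$ variables, independent of the data. Throughout, $\omega=\log N$.

\begin{assumption}[Topology]\label{ass:top}
With $p=2L+16$, we have $\omega^pn_2\le n_1\le N^{1/4}$ and $n_1\ge n_2\ge\dots\ge n_{L-1}\ge\omega^p$.
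\end{assumption}

\begin{assumption}[Activation]\label{ass:act}
The function $\sigma$ is $C^2$ and not affine, with $|\sigma'|\le1$ and $|\sigma''|\le\beta$.
\end{assumption}

Examples are $\tanh$, the sigmoid, softplus and the smoothed leaky ReLU of \cite{NM}. We put $\nu=\Var\sigma'(G)\in(0,1]$.

\begin{assumption}[Data]\label{ass:data}
Fix $\alpha,B\ge1$ and $Y>0$, and let $1/\alpha\le N/d\le\alpha$. The vectors $z_i=(x_i,\zeta_i)\in\R^{d}\times\R$, $i\le N$, are independent standard Gaussians, and $y_i=Y\phi_i(z_i)$. The functions $\phi_i$ are deterministic and $B$-Lipschitz, and each occurs at least $N/B$ times among $\phi_1,\dots,\phi_N$. They are standardized:
\[
\Big|\frac1N\sum_i\E\phi_i(z_i)\Big|\le\frac1\omega,\qquad \Big|\frac1N\sum_i\E\phi_i(z_i)^2-1\Big|\le\frac1\omega .
\]
\end{assumption}

A single function $\phi$ gives a Lipschitz teacher with noise $\zeta_i$, or pure Gaussian noise. Constant functions give any balanced binary labeling chosen independently of the inputs. Independent random signs are covered by conditioning on them.

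We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For arrays with $N$ rows, $\langle v,v'\rangle_N=\langle v,v'\rangle/N$ and $\|v\|_N=\|v\|/\sqrt N$. For $v\in\R^N$, let $\sd(v)=\min_{a\in\R}\|v-a\mathbf 1\|_N$. Let $f(\theta)\in\R^N$ be the vector of outputs on the training set. For $\chi\in\{0,1\}$, the loss and the algorithm are
\[
\Phi(\theta)=\tfrac12\|f(\theta)-t\|_N^2,\qquad t=y+\chi f(\theta_0),\qquad \theta_{k+1}=\theta_k-\eta\nabla\Phi(\theta_k).
\]
The case $\chi=0$ is ordinary training. The case $\chi=1$ trains the predictor $f(\cdot\,;\theta)-f(\cdot\,;\theta_0)$, as in \cite{COB} but without any rescaling.

An event is \emph{negligible} if its probability is at most $e^{-c\log^2N}$ for all $N\ge N_0$. Its complement holds \emph{with high probability} (w.h.p.). Here $c>0$ and $N_0$ depend only on the fixed constants, including $\eta$. A union of polynomially many negligible events, with common constants, is negligible.

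\section{Main Results}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:top}--\ref{ass:data} hold. There is a constant $Y_0=Y_0(\alpha,L,\sigma)$ with the following property. Suppose that
\[
\text{(a)}\ \ \chi=0\text{ and }Y\ge Y_0,\qquad\text{or}\qquad\text{(b)}\ \ \chi=1\text{ and }Y>0 .
\]
Then there are $\eta_0,\lambda,C>0$, depending only on $(\alpha,L,\sigma,B,Y)$, such that for each fixed $\eta\in(0,\eta_0]$, w.h.p.\ the iterates converge to a point $\theta_*$ with $\Phi(\theta_*)=0$, and for all $k\ge0$
\[
\Phi(\theta_k)\le(1-\eta\lambda)^k\,\Phi(\theta_0),\qquad \|\theta_k-\theta_*\|\le C(1-\eta\lambda)^{k/2}.
\]
\end{theorem}

One may take $n_1=\lceil\omega^p\rceil^2$ and all other hidden widths equal to $\lceil\omega^p\rceil$. The network then has $O(N\log^{2p}N)$ parameters. With fewer than $N$ parameters, the image of $\theta\mapsto f(\theta)$ has measure zero, so Gaussian labels almost surely cannot be fitted.

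In case (a), training on labels $\pm Y$ is the same as training $f/Y$ on labels $\pm1$ with step size $\eta Y^2$. Thus (a) scales the output \emph{down} by a constant, whereas lazy training \cite{COB} scales it up. The upper layers do move. By Lemma \ref{lem:init} below, $\langle\nabla_{W_L}\Phi(\theta_0),W_L^0\rangle=\|f(\theta_0)\|_N^2-o(1)$ is bounded away from zero. So the first step already changes $W_L$ by a fraction of its norm that does not vanish as $N\to\infty$.

Both cases follow from one statement, which has no condition on $Y$ or $\chi$. Put
\[
\rho_k=\sqrt{2\Phi(\theta_k)},\qquad P_k=\sum_{j<k}\|\theta_{j+1}-\theta_j\|,\qquad \tau_\delta=\inf\{k:\sd(f(\theta_k))<\delta\},\qquad c_0=\frac{\sqrt\nu}{9\alpha}.
\]

\begin{theorem}\label{thm:general}
Let Assumptions \ref{ass:top}--\ref{ass:data} hold, and fix $\chi\in\{0,1\}$ and $\delta>0$. There are $\eta_0,\lambda>0$, depending only on $(\alpha,L,\sigma,B,Y,\delta)$, such that for each fixed $\eta\in(0,\eta_0]$, w.h.p.\ every $k<\tau_\delta$ satisfies
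\begin{gather}
\rho_{k+1}^2\le(1-\eta\lambda)\rho_k^2,\qquad \|\theta_{k+1}-\theta_k\|\le\frac{2}{\sqrt\lambda}(\rho_k-\rho_{k+1}),\label{eq:rate}\\
\log(1+P_{k+1})\le\frac{2}{c_0\delta}(\rho_0-\rho_{k+1}).\label{eq:length}
\end{gather}
\end{theorem}

By \eqref{eq:rate}, Theorem \ref{thm:main} follows once we find a constant $\delta>0$ with $\tau_\delta=\infty$ w.h.p. We use the following consequences of Lemmas \ref{lem:compare} and \ref{lem:init}. Write $f_0=f(\theta_0)$. There are constants $c_1,C_1,C_2>0$, depending only on $(\alpha,L,\sigma)$, such that w.h.p.
\begin{gather}
c_1\le\sd(f_0)\le\|f_0\|_N\le C_1,\qquad \langle y,f_0\rangle_N=o(1),\qquad \langle y,\mathbf 1\rangle_N=o(1),\qquad\|y\|_N=Y+o(1),\label{eq:initout}\\
\|f(\theta)-f_0\|_N\le C_2\|\theta-\theta_0\|\qquad\text{whenever }\|\theta-\theta_0\|\le1 .\label{eq:locallip}
\end{gather}

\subsection{Ordinary training: a large constant label variance suffices}\label{sec:lecun}

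The idea is that the loss drops below that of every constant predictor before the output has time to become constant. Define
\[
\delta_1=\frac{c_1}2,\qquad \varrho=\min\Big(1,\frac{\delta_1}{C_2}\Big),\qquad \delta_2=\frac{c_0\delta_1}{4}\log(1+\varrho)\le\delta_1,\qquad Y_0=\frac{C_1^2+1}{\delta_2}.
\]
Apply Theorem \ref{thm:general} with both $\delta_1$ and $\delta_2$. For $Y\ge Y_0$ and large $N$, \eqref{eq:initout} gives
\[
\rho_0\le\sqrt{Y^2+C_1^2+1}\le Y+\delta_2/2,\qquad \sd(y)\ge Y-\delta_2/2 .
\]
Suppose that $k_2=\tau_{\delta_2}$ is finite. Then so is $k_1=\tau_{\delta_1}\le k_2$. Since $\sd(f_0)\ge2\delta_1$, inequality \eqref{eq:locallip} gives $P_{k_1}\ge\|\theta_{k_1}-\theta_0\|\ge\varrho$. By \eqref{eq:length} with $\delta_1$, we get $\rho_{k_1}\le\rho_0-2\delta_2$. By \eqref{eq:rate} with $\delta_2$, we get $\rho_{k_2}\le\rho_{k_1}$. Therefore $\sd(f(\theta_{k_2}))\ge\sd(y)-\rho_{k_2}\ge\delta_2$, contrary to the definition of $k_2$. This proves case (a).

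\subsection{Subtracting the initial output: every label variance suffices}\label{sec:centered}

Let $\delta=\frac12(\sqrt{Y^2+c_1^2}-Y)$. By \eqref{eq:initout}, $\sd(t)^2\ge Y^2+c_1^2-o(1)$ and $\rho_0=Y+o(1)$. If $k=\tau_\delta$ were finite, then \eqref{eq:rate} would give $\rho_k\le\rho_0$, and so $\sd(f(\theta_k))\ge\sd(t)-\rho_0\ge2\delta-o(1)$. This contradiction proves case (b).

\section{Proof of Theorem \ref{thm:general}}

Call $\psi=(W_2,\dots,W_L)$ the \emph{head}. By \eqref{eq:net}, it maps an input $g_1\in\R^{n_1}$ to an output $g_L$. Its backward signals are
\[
b_L=1,\qquad u_l=W_{l+1}^Tb_{l+1},\qquad b_l=\sigma'(g_l)\odot u_l\qquad(1\le l<L),
\]
so that $\nabla_{W_l}f=b_lh_{l-1}^T$. Put $\mu_l=\max_{l\le j<L}\|u_j\|_\infty$, $\mu_L=0$ and $\mu=\mu_1$. A superscript $(i)$ means evaluation on sample $i$. Let $F_l$ be the matrix with rows $h_l^{(i)}$, and let $X=F_0$. Let $r=f(\theta)-t$, let $J$ be the Jacobian of $f(\theta)$, and put
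\[
s(\theta)=\min_{\|v\|=1}\|J^Tv\|/\sqrt N .
\]
Then $\nabla\Phi=J^Tr/N$ and $\|\nabla\Phi\|\ge s(\theta)\|r\|_N$.

We need four lemmas, which are proved in the appendix. In all comparisons, $\Delta$ denotes a primed quantity minus the unprimed one.

\begin{lemma}\label{lem:compare}
Let $\psi,\psi'$ be heads whose matrices have operator norm at most $M$, with inputs $g_1,g_1'$. Put $e=\sum_{l<L}\|\Delta g_l\|$. The following hold with $C=C(M,L,\beta)$.
\begin{enumerate}
\item $\|\Delta u_l\|\le C(\|\Delta\psi\|+\mu_{l+1}e)$ and $\|\Delta b_l\|\le C(\|\Delta\psi\|+\mu_le)$.
\item $\big|\Delta g_L-b_1^T\Delta g_1-\sum_{l\ge2}b_l^T\Delta W_l\,h_{l-1}\big|\le C(\|\Delta\psi\|e+\mu e^2)$.
\item If $(g_1,g_1')$ is random and $\E h_jh_j^T\preceq M^2I$ for $1\le j<l$, then
\[
(\E\|\Delta g_l\|^2)^{1/2}\le C\big((\E\|\Delta g_1\|^2)^{1/2}+\|\Delta\psi\|\big).
\]
\end{enumerate}
\end{lemma}

We use part 3 both for a uniformly chosen training sample and for a Gaussian input. The symbol $\E_\gamma$ denotes expectation over an input $g_1=\gamma\sim\mathcal N(0,I_{n_1})$, with the head held fixed.

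Let $U=(W_1^0W_1^{0T})^{-1/2}W_1^0$, which has orthonormal rows. Put $\gamma_i=Ux_i$ and $x_i^\perp=x_i-U^T\gamma_i$. Given $\theta_0$, the $\gamma_i$ are independent standard Gaussian vectors, independent of the matrix $X^\perp$ with rows $x_i^\perp$.

\begin{lemma}\label{lem:init}
There are $c_1,C_1>0$, depending only on $(\alpha,L,\sigma)$, such that the following event $E$ holds w.h.p. The relations \eqref{eq:initout} hold, with each $o(1)$ at most $\omega^{-1/2}$ in absolute value, and for all $i$
\begin{gather*}
\max_l\|W_l^0\|_\op\le3,\qquad \|X\|_\op\le3\sqrt{\alpha N},\qquad \|t\|_\infty\le\omega,\\
\|\gamma_i\|\le2\sqrt{n_1},\qquad \|W_1^0x_i-\gamma_i\|\le1,\qquad \|x_i^\perp\|^2\ge d/2 .
\end{gather*}
Moreover, at $\theta_0$ we have $\|F_l\|_\op\le C_1\sqrt N$ and $\E_\gamma h_lh_l^T\preceq C_1^2I$ for $1\le l<L$.
\end{lemma}

The \emph{flatness} of a head measures the largest influence of one neuron. With $w_j$ the $j$-th column of $W_2$, it is
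\[
Q(\psi)=\max\Big\{\max_{l,j}(\E_\gamma u_{l,j}^2)^{1/2},\ \max_j\|w_j\|\Big\}.
\]

\begin{lemma}\label{lem:flat}
Fix a head whose matrices have operator norm at most $M$, and let $\kappa^2=\E_\gamma\|u_1\|^2$. With probability at least $1-2e^{-\omega^2}$ over $\gamma$,
\[
\mu+\big|\|u_1\|-\kappa\big|\le C(M,L,\beta)\,\omega^{L-2}Q(\psi).
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $\xi$ be a standard Gaussian vector, let $A$ be an event, and let $H(\xi)$ be a real function whose restriction to $A$ is $\Lambda$-Lipschitz.
\begin{enumerate}
\item There is a number $\bar H$ with $\PP(A\cap\{|H-\bar H|>\Lambda\omega\})\le2e^{-\omega^2/2}$.
\item If $\PP(A\cap\{H>M\})\le\PP(A)/2$, then $\PP(A\cap\{H>M+2\Lambda\omega\})\le4e^{-\omega^2/2}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm:general}.} Set
\[
\bar\rho=2Y+C_1,\qquad R=\exp\Big(\frac{2\bar\rho}{c_0\delta}\Big),\qquad \lambda=\Big(\frac{c_0\delta}R\Big)^2,\qquad K=\lceil\omega^2\rceil .
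\]
On $E$ we have $\rho_0\le\bar\rho$. From now on, $C$ and the constants in $O(\cdot)$ depend only on $(\alpha,L,\sigma,B,Y,\delta)$. In particular they may depend on $R$, which is already fixed. We take $\eta_0$ small and then $N$ large.

On $E$, every $\theta$ with $\|\theta-\theta_0\|\le R$ satisfies
\begin{equation}\label{eq:ball}
\|W_l\|_\op,\ \|u_l\|,\ \|b_l\|\le C,\qquad \|F_l\|_\op\le C\sqrt N,\qquad \E_\gamma h_lh_l^T\preceq CI,\qquad \|J\|_\op\le C\sqrt N .
\end{equation}
The two bounds on the features follow by comparing $\theta$ with $\theta_0$ in Lemma \ref{lem:compare}(3). The last bound follows from $\|\sum_iv_ib_l^{(i)}h_{l-1}^{(i)T}\|\le\|F_{l-1}\|_\op(\sum_iv_i^2\|b_l^{(i)}\|^2)^{1/2}$.

Call $\theta$ \emph{regular} if
\begin{equation}\label{eq:regular}
\max_i\mu^{(i)}\le\omega^{-5},\qquad \|r\|_\infty\le\omega^3,\qquad s(\theta)\ge\frac{2c_0\sd(f(\theta))}{1+\|\theta-\theta_0\|}-\omega^{-1/2}.
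\end{equation}
Let $A_k$ be the event that $E$ holds, $\tau_\delta\ge k$, and $\theta_0,\dots,\theta_{k-1}$ are regular. Thus $A_0=E$. The main task is to prove that, uniformly in $k\le K$,
\begin{equation}\label{eq:claim}
A_k\cap\{\theta_k\text{ is not regular}\}\quad\text{is negligible.}
\end{equation}

\medskip\noindent\textbf{Step 1: regular iterates make progress and stay bounded.}
Work on $E$. Suppose that
\begin{equation}\label{eq:stepcond}
\|\theta_j-\theta_0\|\le R-\tfrac12,\qquad \rho_j\le\bar\rho,\qquad \|r\|_\infty\max_i\mu^{(i)}\le1\ \text{ at }\theta_j .
\end{equation}
By \eqref{eq:ball}, the step $\Delta\theta=-\eta\nabla\Phi(\theta_j)$ has norm at most $1/2$. Lemma \ref{lem:compare}(3) gives $\|e\|_N+\|\Delta f\|_N\le C\|\Delta\theta\|$, where $e=(e^{(i)})_i$. Lemma \ref{lem:compare}(2) then gives
\[
|\langle r,\Delta f-J\Delta\theta\rangle_N|\le C\rho_j\|\Delta\theta\|\|e\|_N+C\|e\|_N^2\le C\|\Delta\theta\|^2 .
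\]
Hence $\Phi(\theta_{j+1})\le\Phi(\theta_j)-(\eta-C\eta^2)\|\nabla\Phi(\theta_j)\|^2$, and so $\rho_j^2-\rho_{j+1}^2\ge\eta\|\nabla\Phi(\theta_j)\|^2$. Since $\|\nabla\Phi(\theta_j)\|\ge s(\theta_j)\rho_j$, we obtain
\begin{equation}\label{eq:step}
\rho_{j+1}^2\le(1-\eta s(\theta_j)^2)\rho_j^2,\qquad s(\theta_j)\|\theta_{j+1}-\theta_j\|\le2(\rho_j-\rho_{j+1}).
\end{equation}

Now work on $A_k$ and use induction on $j<k$. Suppose that $1+P_j\le R$ and $\rho_j\le\bar\rho$. Regularity gives \eqref{eq:stepcond} and
\[
s(\theta_j)\ge\frac{c_0\delta}{1+P_j}\ge\sqrt\lambda .
\]
So \eqref{eq:rate} holds at step $j$, and
\[
\log\frac{1+P_{j+1}}{1+P_j}\le\frac{\|\theta_{j+1}-\theta_j\|}{1+P_j}\le\frac2{c_0\delta}(\rho_j-\rho_{j+1}).
\]
Summing gives \eqref{eq:length}, and hence $1+P_{j+1}\le R$. We conclude that on $A_k$, inequalities \eqref{eq:rate} and \eqref{eq:length} hold at all steps $j<k$, and
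\begin{equation}\label{eq:bounded}
\max_{j\le k}\|\theta_j-\theta_0\|\le R-1,\qquad \eta\sum_{j\le k}\rho_j\le2\bar\rho/\lambda .
\end{equation}

\medskip\noindent\textbf{Step 2: the next iterate is Lipschitz on $A_k$.}
Let $Z$ be the matrix with rows $z_i$. Take two realizations $(Z,\theta_0)$ and $(Z',\theta_0')$ in $A_k$, and put $D_*=\|\Delta\theta_0\|+\|\Delta Z\|_N$. We claim that
\begin{equation}\label{eq:lip}
\|\theta_k'-\theta_k\|\le C\omega D_* .
\end{equation}
Nothing is assumed about the segment between the two realizations.

Fix $j<k$, evaluate all quantities at step $j$, and put
\[
D_j=\|\theta_j'-\theta_j\|,\qquad \epsilon_j=\rho_j+\rho_j'+\omega^{-2}\le C .
\]
We have $\Delta g_1^{(i)}=\Delta W_1x_i+W_1'\Delta x_i$. So Lemma \ref{lem:compare}(3) gives $\|e\|_N\le C(D_j+D_*)$. At step $0$, the same lemma and the Lipschitz property of the labels give $\|\Delta t\|_N\le CD_*$. Split the difference of the gradients as
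\[
\Delta(\nabla\Phi)=\tfrac1NJ^T\Delta r+V,\qquad V_l=\frac1N\sum_ir_i'\Big(\Delta b_l^{(i)}\,h_{l-1}^{(i)T}+b_l'^{(i)}\,\Delta h_{l-1}^{(i)T}\Big).
\]
By Lemma \ref{lem:compare}(1), $\|\Delta b_l^{(i)}\|\le C(D_j+\omega^{-5}e^{(i)})$. Bound the first sum in $V_l$ using $\|F_{l-1}\|_\op\le C\sqrt N$ and $\|r'\|_\infty\le\omega^3$, and the second by Cauchy--Schwarz. This yields
\[
\|V\|\le C\big(\rho_j'D_j+\omega^{-2}\|e\|_N\big)+C\rho_j'(D_j+D_*)\le C\epsilon_j(D_j+D_*).
\]
For the other term, Lemma \ref{lem:compare}(2) gives
\[
(J\Delta\theta)_i=\Delta r_i+\big(\Delta t_i-b_1^{(i)T}W_1'\Delta x_i\big)+O\big(D_je^{(i)}+\omega^{-5}(e^{(i)})^2\big).
\]
The vector in the first bracket has $\|\cdot\|_N$-norm at most $CD_*$. Also $\|\Delta r\|_N\le\epsilon_j$ and $\|\Delta r\|_\infty\le2\omega^3$. Therefore
\[
\langle\Delta r,J\Delta\theta\rangle_N\ge\tfrac12\|\Delta r\|_N^2-CD_*^2-C\epsilon_j(D_j+D_*)^2 .
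\]
Expanding $\|\Delta\theta-\eta\Delta(\nabla\Phi)\|^2$, we get
\[
D_{j+1}^2\le(1+C\eta\epsilon_j)D_j^2+C\eta D_*^2-(\eta-C\eta^2)\|\Delta r\|_N^2 .
\]
The last term can be dropped for $\eta\le\eta_0$. By \eqref{eq:bounded} and $k\le K$, we have $\eta\sum_{j<k}\epsilon_j\le C$. Thus $D_k^2\le C(1+\eta K)D_*^2$, which proves \eqref{eq:lip}.

\medskip\noindent\textbf{Step 3: no neuron and no sample is exceptional.}
The law of $(Z,\theta_0)$ and the event $A_k$ are invariant under permutations of the neurons within a hidden layer. They are also invariant under permutations of samples that have the same function $\phi_i$. Gradient descent commutes with these permutations. We deduce three bounds, each valid on $A_k$ outside a negligible event.

\emph{The head is flat.} Let $m=n_{L-1}$. Let $\xi$ collect $Z$ and the matrices $\sqrt{n_{l-1}}\,W_l^0$. It is a standard Gaussian vector, and $D_*\le2\|\Delta\xi\|/\sqrt m$. Let $H$ be one of the quantities $(\E_\gamma u_{l,j}^2)^{1/2}$ or $\|w_j\|$, evaluated at the head $\psi_k$ of $\theta_k$. By Lemma \ref{lem:compare}(1), (3) and \eqref{eq:ball}, we have $|\Delta H|\le C\|\Delta\psi_k\|$ on $A_k$. So \eqref{eq:lip} shows that $H$ is $C\omega/\sqrt m$-Lipschitz in $\xi$ on $A_k$.

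On $A_k$ we have $\sum_j\E_\gamma u_{l,j}^2\le C$ and $\sum_j\|w_j\|^2\le Cn_2$. By symmetry in $j$ and Markov's inequality, Lemma \ref{lem:conc}(2) applies with $M=C/\sqrt m$ in the first case and $M=C\sqrt{n_2/n_1}$ in the second. A union bound gives
\begin{equation}\label{eq:Q}
Q(\psi_k)\le C\big(\omega^2/\sqrt m+\sqrt{n_2/n_1}\big)\le C\omega^{-L-6}.
\end{equation}

\emph{Every sample moves little.} Condition on $\theta_0$. By \eqref{eq:lip}, $\theta_k$ is $C\omega/\sqrt N$-Lipschitz in $Z$ on $A_k$. Since $\|x_i\|\le C\sqrt N$ there, $H_i=\|(W_1^k-W_1^0)x_i\|$ is $C\omega$-Lipschitz on $A_k$. Moreover $\sum_iH_i^2\le\|X\|_\op^2R^2\le CN$, and sample $i$ belongs to a class of at least $N/B$ exchangeable samples. So Lemma \ref{lem:conc}(2) applies with $M=C$. Together with the definition of $E$, it gives
\begin{equation}\label{eq:sample}
\max_i\|W_1^kx_i-\gamma_i\|\le C\omega^2 .
\end{equation}

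\emph{The head hardly depends on the data.} Still conditioning on $\theta_0$, apply Lemma \ref{lem:conc}(1) to each of the at most $Ln_1^2\le L\sqrt N$ entries of $\psi_k$. We obtain a head $\bar\psi$, depending only on $\theta_0$ and $k$, such that
\begin{equation}\label{eq:det}
\|\psi_k-\bar\psi\|\le C\omega^2N^{-1/4}\le N^{-1/5}.
\end{equation}

\medskip\noindent\textbf{Step 4: the next iterate is regular.}
When $A_k$, \eqref{eq:Q} and \eqref{eq:det} hold, $\bar\psi$ is within distance $R$ of the initial head. So it satisfies the bounds on $W_l$ and $\E_\gamma h_lh_l^T$ in \eqref{eq:ball}, and $Q(\bar\psi)\le C\omega^{-L-6}$. These properties of $\bar\psi$ depend on $\theta_0$ alone. Fix any $\theta_0$ for which they hold. We do not condition on $A_k$, so the $\gamma_i$ remain independent standard Gaussian vectors.

A bar denotes a quantity computed by the head $\bar\psi$ on the input $\gamma_i$, and $\bar f_i$ is the output. Let $\kappa^2=\E_\gamma\|u_1\|^2$ for this head. Its output is a $C$-Lipschitz function of $\gamma$ with mean $O(1)$ and gradient $b_1$. By the Gaussian Poincar\'e inequality, its variance is at most $\E_\gamma\|b_1\|^2\le\kappa^2$. Lemma \ref{lem:flat}, Gaussian concentration and Bernstein's inequality now show that w.h.p., for all $i$,
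\begin{equation}\label{eq:ref}
\bar\mu^{(i)}+\big|\|\bar u_1^{(i)}\|-\kappa\big|\le C\omega^{-8},\qquad |\bar f_i|\le\omega,\qquad \sd(\bar f)\le\kappa+\omega^{-1}.
\end{equation}

Compare this reference computation (unprimed) with the network $\theta_k$ on $x_i$ (primed). We have $\|\bar h_l^{(i)}\|\le C\sqrt{n_1}\le CN^{1/8}$. So \eqref{eq:sample} and \eqref{eq:det} give $e^{(i)}\le C\omega^2$, layer by layer. Lemma \ref{lem:compare}(1) and (2) yield
\begin{gather}
\|u_l^{(i)}-\bar u_l^{(i)}\|+\|b_l^{(i)}-\bar b_l^{(i)}\|\le C\omega^{-6},\label{eq:back}\\
f(x_i;\theta_k)=\bar f_i+\bar b_1^{(i)T}(W_1^kx_i-\gamma_i)+O(\omega^{-4}).\label{eq:forw}
\end{gather}
Hence $\mu^{(i)}\le C\omega^{-6}$ and $|r_i|\le C\omega^2$. These imply the first two conditions in \eqref{eq:regular}.

The array with rows $W_1^kx_i-\gamma_i$ has $\|\cdot\|_N$-norm at most $1+3\sqrt\alpha\,\|\theta_k-\theta_0\|$. Since $\|\bar b_1^{(i)}\|\le\|\bar u_1^{(i)}\|$, relations \eqref{eq:ref} and \eqref{eq:forw} give
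\begin{equation}\label{eq:poincare}
\sd(f(\theta_k))\le3\sqrt\alpha\,\kappa\,(1+\|\theta_k-\theta_0\|)+C/\omega .
\end{equation}

It remains to bound $s(\theta_k)$ from below in terms of $\kappa$. Condition also on $X^\perp$, assuming $\|X^\perp\|_\op\le3\sqrt{\alpha N}$ and $\min_i\|x_i^\perp\|^2\ge d/2$, as holds on $E$. Let $\bar w_j$ be the columns of $\bar W_2$, and define
\[
S=X^\perp X^{\perp T},\qquad \Gamma_j=\diag\big(\sigma'(\gamma_{1,j}),\dots,\sigma'(\gamma_{N,j})\big),\qquad T_j=(\Gamma_jS\Gamma_j)\otimes\bar w_j\bar w_j^T .
\]
The matrices $T_1,\dots,T_{n_1}$ are independent and positive semidefinite. We have
\[
\E\,\Gamma_jS\Gamma_j=(\E\sigma'(G))^2S+\nu\diag(S)\succeq\tfrac{\nu d}2I .
\]
Also $\|T_j\|_\op\le CNQ(\bar\psi)^2$ and $\|\sum_j\E T_j^2\|_\op\le CN^2Q(\bar\psi)^2$. Since $Q(\bar\psi)\le C\omega^{-8}$, the matrix Bernstein inequality shows that w.h.p.
\[
\sum_jT_j\succeq\tfrac{\nu d}2\,I\otimes\bar W_2\bar W_2^T-N\omega^{-2}I .
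\]
Test this inequality on the vector with blocks $v_i\bar b_2^{(i)}$, where $v\in\R^N$ is any unit vector. The $j$-th entry of $\bar b_1^{(i)}$ is $\sigma'(\gamma_{i,j})\,\bar w_j^T\bar b_2^{(i)}$. We therefore get
\[
\Big\|\sum_iv_i\,\bar b_1^{(i)}x_i^{\perp T}\Big\|^2\ge\frac{\nu d}2\sum_iv_i^2\|\bar u_1^{(i)}\|^2-CN\omega^{-2}\ge N\Big(\frac{\nu\kappa^2}{2\alpha}-C\omega^{-2}\Big).
\]
Replacing $x_i^\perp$ by $x_i$ can only increase the left side. Replacing $\bar b_1^{(i)}$ by $b_1^{(i)}$ then changes the norm by at most $C\sqrt N\omega^{-6}$, by \eqref{eq:back}. The resulting matrix is the $W_1$-block of $J^Tv$. With \eqref{eq:poincare}, we conclude that
\[
s(\theta_k)\ge\kappa\sqrt{\frac\nu{2\alpha}}-\frac C\omega\ge\frac{\sqrt\nu}{3\sqrt2\,\alpha}\cdot\frac{\sd(f(\theta_k))}{1+\|\theta_k-\theta_0\|}-\frac C\omega .
\]
The leading coefficient is at least $2c_0$, and the constants that depend on $R$ occur only in the vanishing error term. So $\theta_k$ is regular, and \eqref{eq:claim} is proved.

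\medskip\noindent\textbf{Step 5: all later iterations.}
Take a union bound over $k\le K$ in \eqref{eq:claim}. Then w.h.p.\ $E$ holds and $\theta_k$ is regular for all $k\le\min(K,\tau_\delta)$. If $\tau_\delta\le K$, Step 1 finishes the proof.

Otherwise $\theta_K$ is regular, $\sd(f(\theta_K))\ge\delta$, and $\rho_K\le\bar\rho\,e^{-\eta\lambda\omega^2/2}\le N^{-3}$. By \eqref{eq:ball}, every $h_l^{(i)}$ has norm $O(\sqrt N)$. Within distance $N^{-2}$ of $\theta_K$, all pre-activations and backward signals therefore change by $O(N^{-3/2})$. Each row of $J$ changes by $O(1/N)$, and so does $s(\theta)$. Thus throughout this ball,
\[
\|r\|_\infty\max_i\mu^{(i)}\le1,\qquad s(\theta)\ge\frac{c_0\delta}{1+P_K}\ge\sqrt\lambda .
\]
While the iterates stay in the ball, \eqref{eq:step} applies. It bounds the distance travelled after step $K$ by $2\rho_K/\sqrt\lambda<N^{-2}$. So the iterates never leave the ball, and \eqref{eq:rate} and \eqref{eq:length} follow for all $k\ge K$ as in Step 1. \hfill$\Box$

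\section{Concluding Remarks}

For Gaussian data whose dimension is proportional to the sample size, a deep pyramidal network needs no wide layer. Gradient descent from LeCun's initialization interpolates with polylogarithmic widths and a nearly minimal number of parameters. Our constants grow rapidly with $\alpha$, $L$ and $Y$, and we have not tried to optimize them. Three questions remain open.
\begin{itemize}
\item Is the condition $Y\ge Y_0$ needed for ordinary training? By Theorem \ref{thm:general}, the only issue is whether the trajectory can come arbitrarily close to a constant predictor.
\item Does a first layer of width $\widetilde O(N/d)$ suffice when $N/d$ grows polynomially? The Lipschitz bound in Step 2 is then too weak.
\item Does the theorem hold for ReLU? We do not need the lower bound on $\sigma'$ used in \cite{NM}, but Steps 1 and 2 use the smoothness of $\sigma$.
\end{itemize}

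\appendix

\section{Mathematical Tools}

We use the following standard facts.

\emph{Gaussian inequalities} \cite{Pisier}. Let $\xi$ be standard Gaussian. If $H$ is $\Lambda$-Lipschitz, then $\PP(|H(\xi)-\E H|>\Lambda a)\le2e^{-a^2/2}$. If $H$ is locally Lipschitz and integrable, then $\Var H\le\E\|\nabla H\|^2$, and for $q\ge2$
\begin{equation}\label{eq:pisier}
\|H-\E H\|_{L^q}\le C\sqrt q\,\big\|\|\nabla H\|\big\|_{L^q}.
\end{equation}

\emph{Random matrices} \cite{Vershynin}. For $n\le n'$, the singular values of an $n\times n'$ standard Gaussian matrix lie within $\sqrt n+a$ of $\sqrt{n'}$ with probability at least $1-2e^{-a^2/2}$. An $N\times n$ matrix with $n\le N$ and i.i.d.\ rows of sub-Gaussian norm at most $M$ has operator norm at most $CM\sqrt N$ with probability at least $1-2e^{-N}$.

\emph{Bernstein's inequalities} \cite{Vershynin,Tropp}. An average of $n$ independent centered variables of sub-exponential norm at most $M$ exceeds $a\le M$ in absolute value with probability at most $2e^{-cna^2/M^2}$. If $T_j$ are independent symmetric $n\times n$ matrices with $\|T_j\|_\op\le M$ and $\|\sum_j\E T_j^2\|_\op\le v$, then
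\[
\PP\Big(\Big\|\sum_j(T_j-\E T_j)\Big\|_\op\ge a\Big)\le2n\exp\Big(-\frac{a^2/2}{v+2Ma/3}\Big).
\]

\begin{proof}[Proof of Lemma \ref{lem:conc}]
We may assume that $A$ is nonempty. Extend $H|_A$ to the $\Lambda$-Lipschitz function $\xi\mapsto\inf_{\xi'\in A}(H(\xi')+\Lambda\|\xi-\xi'\|)$, and let $\bar H$ be its mean. Gaussian concentration gives part 1. Part 2 is trivial if $\PP(A)\le4e^{-\omega^2/2}$. Otherwise $\PP(A\cap\{H\le M\})>2e^{-\omega^2/2}$. Part 1 then forces $\bar H\le M+\Lambda\omega$, and a second use of part 1 gives the claim.
\end{proof}

\section{Proofs for the Head}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
All backward signals have norm at most $C$. Part 1 follows by downward induction from $\Delta b_L=0$ and
\[
\Delta u_l=W_{l+1}'^T\Delta b_{l+1}+\Delta W_{l+1}^Tb_{l+1},\qquad \Delta b_l=\sigma'(g_l')\odot\Delta u_l+(\sigma'(g_l')-\sigma'(g_l))\odot u_l .
\]
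For part 2, note that for $1\le l<L$
\[
b_{l+1}^T\Delta g_{l+1}=b_{l+1}^T\Delta W_{l+1}(h_l+\Delta h_l)+u_l^T\Delta h_l,\qquad |u_l^T\Delta h_l-b_l^T\Delta g_l|\le\tfrac\beta2\|u_l\|_\infty\|\Delta g_l\|^2 .
\]
Sum over $l$ and use $\|\Delta h_l\|\le\|\Delta g_l\|$. Part 3 follows by upward induction from $\Delta g_{j+1}=W_{j+1}'\Delta h_j+\Delta W_{j+1}h_j$ and $\E\|\Delta W_{j+1}h_j\|^2\le M^2\|\Delta W_{j+1}\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
Apply Lemma \ref{lem:compare}(1) with $\psi'=\psi$ and $g_1'\to g_1$. It shows that the Jacobian of $\gamma\mapsto u_l$ has operator norm at most $C\mu_{l+1}(\gamma)$. Let $q=\omega^2$ and $Q=Q(\psi)$. Since $|\E_\gamma u_{l,j}|\le Q$, inequality \eqref{eq:pisier} gives
\[
\|u_{l,j}\|_{L^q}\le Q+C\omega\|\mu_{l+1}\|_{L^q}.
\]
A maximum over at most $N$ coordinates increases the $L^q$ bound by a factor of at most $N^{1/q}=O(1)$. Starting from $\mu_L=0$, we obtain $\|\mu_l\|_{L^q}\le C\omega^{L-1-l}Q$.

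Applying \eqref{eq:pisier} to the function $\|u_1\|$ gives $\big\|\|u_1\|-\E_\gamma\|u_1\|\big\|_{L^q}\le C\omega^{L-2}Q$. The same bound holds for $|\kappa-\E_\gamma\|u_1\||$, which is at most the standard deviation of $\|u_1\|$. Markov's inequality for the $q$-th moments completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:init}}

In this section $C$ depends only on $(\alpha,L,\sigma)$, and $m=n_{L-1}$.

\textbf{Weights and inputs.} The bounds on $W_l^0$, $X$, $\gamma_i$ and $x_i^\perp$ follow from Appendix A. Moreover $W_1^0x_i=(W_1^0W_1^{0T})^{1/2}\gamma_i$, and w.h.p.\ the singular values of $W_1^0$ are within $2\sqrt{n_1/d}$ of $1$. Hence $\|W_1^0x_i-\gamma_i\|\le4n_1/\sqrt d\le1$.

\textbf{Means of the features.} Let $M_l=\|\E_\gamma h_l\|$ for the initial head. We first show that $\E M_l^2\le C$.

Take two independent Gaussian inputs $\gamma,\gamma'$. Let $\Sigma_1=I_2$, and let $\Sigma_{l+1}$ be the Gram matrix of $h_l(\gamma),h_l(\gamma')$ divided by $n_l$. Given $\Sigma_l$, the pairs $(g_{l,j}(\gamma),g_{l,j}(\gamma'))$ are i.i.d.\ $\mathcal N(0,\Sigma_l)$. So $\E[\Sigma_{l+1}\mid\Sigma_l]=\mathcal T_l(\Sigma_l)$, where the map $\mathcal T_l$ has at most linear growth, is smooth on positive definite matrices, and sends $q_lI$ to $q_{l+1}I$. The conditional variance of $\Sigma_{l+1}$ is at most $C(1+\|\Sigma_l\|^2)/n_l$. Since the widths do not increase, induction gives
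\[
\E\|\Sigma_{l+1}-q_{l+1}I\|^2\le C/n_l .
\]
For diagonal $\Sigma$, the entry $\mathcal T_l(\Sigma)_{12}$ is a product of two means. Both vanish at $\Sigma=q_lI$, by the choice of $a_l$. Taylor expansion and linear growth therefore give
\[
\mathcal T_l(\Sigma)_{12}=k_l\Sigma_{12}+O(\|\Sigma-q_lI\|^2)
\]
for a constant $k_l$. A second induction yields $|\E(\Sigma_{l+1})_{12}|\le C/n_l$. Thus $\E M_l^2=n_l\,\E(\Sigma_{l+1})_{12}\le C$.

Next we show by induction on $l$ that $M_l\le C$ w.h.p. We have $M_1=0$. Let $A$ be the event that the matrices of the head have operator norm at most $3$ and that $M_j\le C$ for $j<l$. On $A$, each $h_j$ is $C$-Lipschitz in $\gamma$, so the Poincar\'e inequality gives $\E_\gamma h_jh_j^T\preceq CI$ for $j<l$. By Lemma \ref{lem:compare}(3), $M_l$ is $C/\sqrt m$-Lipschitz on $A$ in the standardized weights. Markov's inequality and Lemma \ref{lem:conc}(2) give $M_l\le C$ w.h.p.

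It follows that $\E_\gamma h_lh_l^T\preceq CI$ for every $l<L$. Given such a $\theta_0$, the vectors $h_l(\gamma_i)$ are i.i.d.\ with sub-Gaussian norm at most $C$. So they form a matrix of operator norm at most $C\sqrt N$ w.h.p. Replacing $\gamma_i$ by $W_1^0x_i$ changes each row by at most $C$. Hence $\|F_l\|_\op\le C\sqrt N$.

\textbf{Outputs and labels.} Given $h_{l-1}^{(i)}$, the entries of $h_l^{(i)}$ are i.i.d.\ copies of $\sigma(bG)-a_l$, where $b^2=\|h_{l-1}^{(i)}\|^2/n_{l-1}$. Their second moment is positive and continuous in $b>0$. By Bernstein's inequality and induction on $l$, w.h.p.\ $n_l/C\le\|h_l^{(i)}\|^2\le Cn_l$ for all $i$ and $l<L$.

Condition on the data and on $W_1^0,\dots,W_{L-1}^0$, and write $F=F_{L-1}$. Then $f_0=F\xi/\sqrt m$ with $\xi$ standard Gaussian. The function $\sd(f_0)$ is $C/\sqrt m$-Lipschitz in $\xi$, and
\[
\E\,\sd(f_0)^2\ge\frac{\|F\|^2-\|F\|_\op^2}{Nm}\ge\frac1C .
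\]
So $\sd(f_0)\ge c_1$ w.h.p. Also $\|f_0\|_N\le3\|F\|_\op/\sqrt N\le C$. The variable $\langle y,f_0\rangle_N$ is a centered Gaussian with standard deviation at most $C\|y\|_N/\sqrt m$. Each entry of $f_0$ is a centered Gaussian with variance at most $C$.

Finally, $\|y\|_N$ and $\langle y,\mathbf 1\rangle_N$ are $YB/\sqrt N$-Lipschitz in $Z$. Each $y_i$ is $YB$-Lipschitz, and $\E y_i^2\le2BY^2$ by Assumption \ref{ass:data}. Gaussian concentration now gives the remaining relations in \eqref{eq:initout}, as well as $\|t\|_\infty\le\omega$. \hfill$\Box$

\end{document}
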